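# Hyperparameters Stay Pesky: Offline Tuning of Tabular Q-Learning Can Need a Log as Long as the Deployment

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Data2Online problem, a log of past data is used to choose hyperparameters for an agent that will then learn online. The known guarantee for doing this with a calibration model degrades with the deployment length $T$. We show that this is unavoidable, even for tabular Q-learning and Expected Sarsa with a constant step size $\alpha$ and softmax temperature $\tau$. Fix a finite grid of settings whose ratios $\alpha/\tau$ are large and within a factor $\rho$ of each other, with $\alpha\le 1/(4\rho)$. For every large $T$ we build MDPs with $O(\log^2T)$ states that have identical dynamics and rewards, and start distributions within $O(1/T)$ of each other. Every subset of the grid is, in one of these MDPs, exactly the set of settings that perform well. Selecting a good setting therefore takes $\Omega(T)$ logged episodes, although $O(\log^2T)$ suffice to learn a near-optimal policy. We also prove a simulation lemma that does not depend on $T$, with an additive error that is small when $\alpha/\tau$ and $\tau\log(2AH)$ are small, for $A$ actions and episodes of length at most $H$. The constants in both results can be very large.

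## 1 Introduction

A reinforcement learning (RL) agent that is deployed once cannot have its hyperparameters swept in the real environment. Wang et al. (2022) proposed to fit a *calibration model* to logged data, run the agent in that model under each candidate setting, and deploy the winner. They named this problem *Data2Online*. In their experiments, a few hundred logged transitions were often enough to tune an agent that then learned for tens of thousands of steps.

Their theory does not explain this success. Their simulation lemma bounds the error in cumulative reward by the model error times $T^2$, so it requires a model error below $1/T$. They identify this as the main weakness of their analysis. They also expect that tuning is easier than offline RL, because it chooses among a few settings rather than among all policies.

For a contrived agent the dependence on $T$ is clearly needed, since the agent can change its behavior forever after one rare observation. The real question is whether it is needed for the agents that people use. Consider tabular Q-learning with a constant step size and softmax exploration. Every action keeps a probability bounded away from zero. Every table entry forgets its past geometrically, and an entry is used only when its state is visited. One would expect states that appear in a $1/T$ fraction of episodes to have almost no effect on average performance.

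We show that such states can decide whether this agent is nearly optimal or earns almost nothing. This happens at a fixed step size and temperature, provided that $\alpha/\tau$ is large. On grids of such settings, tuning can need exponentially more data than offline RL, and the $T^2$ in the simulation lemma is attained. The lower bound applies to every selection rule, including one that knows the dynamics and rewards exactly.

We first state this result and its consequences. We then develop the mechanism behind it, in which a few episodes control the behavior of many. We finish by showing that the mechanism disappears when the step size is small relative to a low temperature.

## 2 Related Problem Settings

The simulation lemma for a fixed policy is due to Kearns & Singh (2002), and Lobel & Parr (2024) gave a tight version. Wang et al. (2022) extended the lemma to history-dependent policies. Mandel et al. (2016) evaluate a learner by replaying a log with rejection sampling, which uses at least one logged episode for each simulated one. We show that this linear cost is necessary for standard agents.

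The closest recent theory concerns bandits. Praharaj et al. (2026) give asymptotic confidence intervals for the value of an adaptive algorithm, for a fixed deployment length and a growing log. Guo et al. (2026) show that tuning UCB or Thompson sampling in one fitted simulator can cause polynomial rather than logarithmic regret, and that ensembles help. Our loss is linear in $T$, and no ensemble avoids it. Coblin et al. (2026) apply calibration models to a water treatment plant, and ask how much accuracy is needed to preserve the ranking of hyperparameters. To our knowledge, no earlier lower bound answers this question for Q-learning or Sarsa.

Softmax exploration has known weaknesses. It can have poor regret in bandits (Cesa-Bianchi et al., 2017), and Sarsa can have several fixed points (Asadi & Littman, 2017). Our MDPs are acyclic, so the fixed point is unique and the effect comes from noise. We build on the *hot stove effect* (Denrell & March, 2001): a learner that underestimates an action stops trying it, and so keeps the error. Nanda & Chen (2025) and Singh et al. (2026) give finite-time guarantees for Q-learning under policies that depend on the current table. Our positive result belongs to that line of work.

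Finally, logic gates have been embedded in other learning dynamics (Chatziafratis et al., 2019; Andrade et al., 2023), and making unreliable gates reliable through redundancy goes back to von Neumann (1956). We use both ideas. The new ingredient is a gate whose output traffic is much larger than its input traffic.

## 3 Problem Formulation

An episodic MDP $M=(P,\mu)$ has finitely many states, each with its own finite set of actions, and a start distribution $\mu$. The kernel $P(\cdot\mid s,a)$ is the joint law of a reward in $[-1,1]$ and a next state, which may be terminal. Every episode ends within $H$ steps, so no state occurs twice in an episode. The discount is $\gamma\in(0,1)$.

A hyperparameter setting is a pair $\lambda=(\alpha,\tau)$ with $\alpha\in(0,1]$ and $\tau>0$. The agent starts from $Q=0$ and picks actions with probability $\pi(a\mid s)\propto e^{Q(s,a)/\tau}$. After a transition $(s,a,r,s')$ it updates

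$$
Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(r+\gamma\bar Q(s')\big).
$$

Here $\bar Q(s')=\max_{a'}Q(s',a')$ for Q-learning, $\bar Q(s')=\sum_{a'}\pi(a'\mid s')Q(s',a')$ for Expected Sarsa, and $\bar Q=0$ at termination. All of our results hold for both agents.

Let $\mathrm{Perf}_T(\lambda;M)$ be the expected discounted return, averaged over the first $T$ episodes. A Data2Online algorithm receives a grid $\Lambda$ and $n$ logged episodes, and returns a setting in $\Lambda$.

A model $\hat M$ on the same states and actions has *error* $\varepsilon$ if its start distribution and each of its transition laws are within total variation distance $\varepsilon$ of those of $M$. Coupling the two runs until they first differ gives

$$
\big|\mathrm{Perf}_T(\lambda;M)-\mathrm{Perf}_T(\lambda;\hat M)\big|\le\frac{2(H+1)}{1-\gamma}\,\varepsilon T. \tag{1}
$$

The factor $H+1$ can be dropped if only the start distributions differ. This is the episodic form of the lemma of Wang et al. (2022). Multiplying by $T$ gives the $\varepsilon T^2$ bound on cumulative return.

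## 4 The Limits of Data2Online

This section states the main theorem, derives its consequences for tuning, and explains the idea of the proof.

### 4.1 Any Subset of the Grid Can Be the Good One

**Theorem 1.** *For every $\gamma\in(0,1)$ and $\rho\ge1$ there is a $\beta_0$ with the following property. Let $\Lambda$ be a finite grid such that, for some $\beta\ge\beta_0$,*

$$
\beta\le\alpha/\tau\le\rho\beta\quad\text{and}\quad\alpha\le\frac1{4\rho}\qquad\text{for all }(\alpha,\tau)\in\Lambda.
$$

*Then there is an integer $C$, independent of $T$, such that for every $T\ge C$ there are one kernel $P$ and start distributions $\mu_{\mathcal G}$, one for each $\mathcal G\subseteq\Lambda$, satisfying:*

*(a) There are at most $C\log^2T$ states, each with at most two actions. An episode has at most $C\log T$ steps, and at most $C$ of them offer a choice.*

*(b) Any two of the $\mu_{\mathcal G}$ are within total variation distance $C/T$.*

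*(c) In $M_{\mathcal G}=(P,\mu_{\mathcal G})$ the optimal value is at most $\gamma$, and*

$$
\mathrm{Perf}_T(\lambda;M_{\mathcal G})\ge0.9\gamma\ \text{ for }\lambda\in\mathcal G,\qquad
\mathrm{Perf}_T(\lambda;M_{\mathcal G})\le0.1\gamma\ \text{ for }\lambda\in\Lambda\setminus\mathcal G.
$$

For example, the theorem covers the step sizes $\{0.01,0.02,0.05\}$ at any sufficiently low fixed temperature. The hyperparameters do not change as $T$ grows. Since the kernel is shared, one policy is optimal in all of the MDPs.

### 4.2 What Does This Mean for Calibration?

In both corollaries, $\Lambda$ and $T$ are as in Theorem 1, and constants may depend on $\gamma$, $\rho$ and $\Lambda$.

**Corollary 1 (Tuning versus offline RL).** *Suppose that $|\Lambda|\ge2$.*

*(i) Consider any Data2Online algorithm, which may know $P$ and may collect its $n$ episodes adaptively. In one of the MDPs $M_{\mathcal G}$, with probability at least $1-1/|\Lambda|-Cn/T$, it returns a setting that is worse than the best one by at least $0.8\gamma$.*

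*(ii) In any MDP satisfying (a), with a uniformly random logging policy, $O(\epsilon^{-2}\log^2T)$ episodes suffice to find an $\epsilon$-optimal policy, and $O(T)$ episodes suffice to find a setting within $0.2\gamma$ of the best. Both hold with probability at least $2/3$.*

*Proof.* (i) Under $M_\emptyset$, some $\lambda$ is returned with probability at most $1/|\Lambda|$. Couple the logs under $M_\emptyset$ and $M_{\{\lambda\}}$. They agree unless one of the $n$ start states differs, which has probability at most $Cn/T$. In $M_{\{\lambda\}}$, every other setting loses at least $0.8\gamma$.

(ii) The importance weight of an episode is at most $2^C$, and there are at most $2^{C\log^2T}$ deterministic policies. The first claim follows from importance sampling, Hoeffding's inequality and a union bound.

For the second claim we use replay, as in Mandel et al. (2016). Accept each logged episode with probability $2^{-C}$ times its importance weight under the agent's current policy. Each episode is accepted with probability $2^{-C}$, and an accepted episode has the on-policy law. So $O(T)$ logged episodes give any constant number of independent deployments of each setting, with high probability. These estimate every $\mathrm{Perf}_T(\lambda)$ to within $0.1\gamma$. ∎

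The log size needed for tuning is thus of order exactly $T$, which is exponential in the square root of the number of states.

**Corollary 2 (The simulation lemma is tight).** *For every $\lambda\in\Lambda$ and $\varepsilon>0$ there are two MDPs satisfying (a), with the same kernel and with start distributions within distance $\varepsilon$, whose values of $\mathrm{Perf}_T(\lambda)$ differ by at least $0.4\gamma\min\{1,\varepsilon T/C\}$.*

*Proof.* Cut the line segment from $\mu_\emptyset$ to $\mu_\Lambda$ into $\lceil C/(\varepsilon T)\rceil$ equal pieces. Performance changes by at least $0.8\gamma$ along the segment, so it changes by at least the stated amount along one piece. ∎

Wang et al. (2022) suggest that a large gap between good and bad settings might allow a coarser model. In our MDPs the gap is almost the whole optimal value, and yet a log of size $o(T)$ says almost nothing about which settings are good.

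### 4.3 Why Does This Happen?

A rare state cannot affect a common one through its *value*, because that value is seldom used. It can do so through *timing*.

Take a state with a risky action and a worthless safe action. A long run of bad rewards pushes the estimate of the risky action below zero. The agent then tries it only rarely, and if the bad run continues it avoids the action for a very long time. This is the hot stove effect.

Now let other episodes occasionally visit the state that pays the risky reward. The hesitant agent looks at that state so seldom that these visits erase the bad run between two looks. A small stream of episodes therefore decides whether a much larger stream takes the safe action. We send the larger stream on to control one that is larger still. After $O(\log T)$ stages, a $1/T$ fraction of the episodes controls almost all of them.

## 5 Amplifying Rare Episodes

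This section proves Theorem 1. We analyze two small components, connect many copies of them, and then compute performance. Set

$$
\sigma=e^{-10},\qquad b=\gamma\sigma\beta,\qquad q=e^{-b/20},\qquad L=\lceil100\rho\rceil,\qquad\kappa=\frac1{100L}.
$$

For a setting $\lambda\in\Lambda$, put $z=\gamma\sigma/\tau$ and $\delta=e^{-z/(20\rho)}$. The assumptions on the grid give

$$
z/\rho\le b/\alpha\le z,\qquad\alpha z\le z/(4\rho). \tag{2}
$$

In particular $z\ge b$. We choose $\beta_0$ so that $b$ exceeds a constant depending only on $\rho$. This includes $b\ge700$ and $L\delta\le1/100$, and it is what we mean by "$b$ is large".

Every state with a choice is a *gate*, with the actions `take` and `skip`. The action `skip` pays zero and leads into a long path, so its discounted value is almost zero. Until Section 5.4 we study an *idealized agent*, whose value for `skip` is held at exactly zero, and we let episodes arrive at the times of a Poisson process.

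We will use one elementary fact twice. Let $Z_t$ be a Markov chain that steps at the times of a unit-rate Poisson process, and let $g$ take values in $[0,1]$. Then

$$
\Big|\mathbb E g(Z_t)-\frac1U\int_t^{t+U}\mathbb E g(Z_{t'})\,dt'\Big|\le\frac U{\sqrt t}. \tag{3}
$$

Indeed, the Kullback–Leibler divergence of $\mathrm{Poisson}(t')$ from $\mathrm{Poisson}(t)$ is at most $(t'-t)^2/t$, and Pinsker's inequality applies.

### 5.1 The Switch

A *switch* consists of a gate and a *leaf*. The action `take` pays zero and moves to the leaf. The leaf has one action, which pays $B-\sigma$ and ends the episode, where $B\in\{0,1\}$ and $\Pr(B=0)=q$. Episodes from elsewhere can also enter the leaf directly. We call this a *refresh*.

Write $X=Q(\text{gate},\texttt{take})/\gamma+\sigma$ and $Y=Q(\text{leaf})+\sigma$. Both start at $\sigma$ and stay in $[0,1]$. A take performs the update

$$
(X,Y)\leftarrow\big((1-\alpha)X+\alpha Y,\ (1-\alpha)Y+\alpha B\big),
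$$

and a refresh updates only $Y$, in the same way. The probability of `take` is

$$
\varphi(X)=\frac1{1+e^{z(1-X/\sigma)}}.
$$

**Lemma 1.** *Suppose that the gate is visited at rate one, and that refreshes arrive independently with a bounded deterministic intensity $h(\cdot)$. There is a finite $W_0$, independent of $h$, such that for every initial state and every $t\ge W_0$:*

*(i) if $h\le e^{-5z}$ on $[0,t]$, then $\mathbb E\varphi(X_t)\le\delta/2$;*

*(ii) if $h\ge\kappa$ on $[0,t]$, then $\mathbb E[1-\varphi(X_t)]\le\delta/2$.*

*Proof of (i).* Let $t_0=e^{4z}$. The probability of a refresh in $[t-t_0,t]$ is at most $e^{-z}$. At that cost, it suffices to study a switch without refreshes at time $t_0$, from an arbitrary initial state.

Let $K=1+\lceil15/\alpha\rceil\le16/\alpha$. After $K$ consecutive takes with $B=0$,

$$
X\le(1-\alpha)^{K-1}\big(1+(K-1)\alpha\big)\le16e^{-15}\le\sigma/8.
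$$

The next take then occurs at rate at most $1/U$, where $U=e^{7z/8}$.

Consider an interval of length $U$, and group the takes from its beginning into runs of $K$. Given the past, a run has probability at least $q^K/e$ of seeing only $B=0$ and then being followed by a wait longer than $U$. Once this happens there are no more takes in the interval. The expected number of takes in the interval is therefore at most $eKq^{-K}$. By (2), $K\le z$ and $q^{-K}\le e^{0.8z}$.

This expected number equals the integral of $\mathbb E\varphi(X_{t'})$ over the interval. Applying (3) at time $t_0$, and adding the cost of ignoring refreshes, we get

$$
\mathbb E\varphi(X_t)\le ez\,e^{-0.075z}+2e^{-z}\le\delta/2,
$$

because $b$ is large. ∎

*Proof of (ii).* We first show that $Y$ is rarely small. Let $\theta=b/(25\alpha)$, so that $\theta\ge z/(25\rho)$, and let $g(y)=(y+\sigma)^{-\theta}$. Consider one update of $Y$, from $y$ to $y^+$.

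If $B=0$, then $y^++\sigma\ge(1-\alpha)(y+\sigma)$. Since $\alpha\le1/4$, we have $-\log(1-\alpha)\le1.2\alpha$, and hence

$$
q\,g(y^+)\le e^{-b/20+0.048b}g(y)\le g(y)/4.
$$

If $B=1$ and $y+\sigma\le1/2$, then $y^++\sigma\ge(1+\alpha)(y+\sigma)$, so $g(y^+)\le g(y)/(1+\alpha\theta)\le g(y)/4$. If $B=1$ and $y+\sigma>1/2$, then $g(y^+)\le2^\theta$. In all cases $\mathbb E g(y^+)\le g(y)/2+2^\theta$.

Updates of $Y$ occur at a rate between $h$ and $h+1\le2h/\kappa$. Therefore

$$
\frac d{dt}\mathbb E g(Y_t)\le h(t)\Big(-\frac12\mathbb E g(Y_t)+\frac{2\cdot2^\theta}\kappa\Big).
$$

Since $h\ge\kappa$ and $g\le\sigma^{-\theta}$, after a fixed time we have $\mathbb E g(Y_t)\le5\cdot2^\theta/\kappa$. From then on, Markov's inequality gives

$$
\Pr(Y_t\le3\sigma)\le\frac5\kappa(8\sigma)^\theta\le\eta:=\frac5\kappa e^{-0.31z/\rho}. \tag{4}
$$

We now transfer this bound to $X$. Let $J=\lceil2z\rceil$ and $x_i=2\sigma i/J$ for $0\le i\le J$. The spacing of these levels is at most $\sigma/z\le\alpha\sigma$. Put $F_i(t)=\Pr(X_t<x_i)$, so $F_0=0$.

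If $X\in[x_{i-1},x_i)$ and $Y>3\sigma$, a take raises $X$ by at least $\alpha\sigma$, and so $X$ crosses $x_i$. The upward flow of probability across $x_i$ is thus at least $\varphi(x_{i-1})(F_i-F_{i-1}-\eta)$.

A downward crossing requires $Y<x_i\le2\sigma$ and $(1-\alpha)X<x_i$. The second condition implies

$$
\min(X,\sigma)\le\min(x_{i-1},\sigma)+\alpha\sigma+\sigma/z.
$$

The function $\varphi(x)$ lies between $\frac12$ and $1$ times $\exp\big(z(\min(x,\sigma)/\sigma-1)\big)$. Hence $\varphi(X)\le6e^{\alpha z}\varphi(x_{i-1})$, and the downward flow is at most $6e^{\alpha z}\eta\,\varphi(x_{i-1})$. Together,

$$
F_i'\le-\varphi(x_{i-1})\big(F_i-F_{i-1}-7e^{\alpha z}\eta\big).
$$

Because $\varphi\ge e^{-z}/2$, induction on $i$ gives $F_i\le8i\,e^{\alpha z}\eta$ after a further fixed time.

Finally, $1-\varphi(x)\le e^{-z}$ for $x\ge2\sigma$. Using (2) and (4),

$$
\mathbb E[1-\varphi(X_t)]\le\frac{120z}\kappa e^{-0.06z/\rho}+e^{-z}\le\delta/2,
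$$

because $b$ is large. ∎

### 5.2 The Sensor

The switch behaves in the same way for every setting in the grid. To tell the settings apart we use a *sensor*. This is a single gate, where `take` pays $\frac12+\nu$ or $\frac12-\nu$ with equal probability and ends the episode.

**Lemma 2.** *There are $\nu\in(0,1/2)$ and distinct numbers $p(\lambda)\in(0,1)$, for $\lambda\in\Lambda$, with the following property. If a sensor is visited at rate one, its expected probability of `skip` at time $t$ converges to $p(\lambda)$, uniformly over initial values of $Q(\text{gate},\texttt{take})$ in $[0,1]$.*

*Proof.* Let $X_j$ be the value of `take` after $j$ takes. It is an exponential moving average of independent rewards, so it is within $(1-\alpha)^j$ of a stationary ergodic sequence $X_j^\circ$ driven by the same rewards. Define

$$
\psi(\lambda)=\mathbb Ee^{-X_0^\circ/\tau}=e^{-1/(2\tau)}\prod_{j\ge0}\cosh\frac{\nu\alpha(1-\alpha)^j}\tau .
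$$

The wait after the $j$th take is an independent standard exponential variable multiplied by $1+e^{-X_j/\tau}$. By the ergodic theorem, the number of takes in $[0,U]$, divided by $U$, converges almost surely to $1/(1+\psi)$, uniformly in the initial value. The count is dominated by a Poisson variable of mean $U$, so its mean also converges uniformly.

By the Markov property, the average of the expected take probability over any sufficiently long interval is close to $1/(1+\psi)$. Inequality (3) turns this into convergence at fixed times, with $p=\psi/(1+\psi)$. Finally, as $\nu\to0$,

$$
\log\psi(\lambda)=-\frac1{2\tau}+\frac{\nu^2}{2\tau^2}\cdot\frac\alpha{2-\alpha}+O(\nu^4).
$$

For small $\nu$, the first term separates different temperatures, and the second separates different step sizes at the same temperature. ∎

### 5.3 Connecting the Components

**Blocks.** A *block* $v$ has $L_v$ layers, each containing $m_v$ copies of one component. There are two kinds.

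- A *switch block* contains switches. It has $L_v=L$ and at most two predecessor blocks, and we set $c_v=1$. Its *bit* is 1 exactly when none of its predecessors has bit 1.
- A *sensor block* contains sensors. It has no predecessors, and it has a threshold $c_v\in(0,1)$ different from every $p(\lambda)$. Its bit is 1 exactly when $p(\lambda)>c_v$. We take $L_v$ so large that $\big((p(\lambda)+c_v)/(2c_v)\big)^{L_v}\le e^{-5z}$ for every $\lambda$ with $p(\lambda)<c_v$.

Thresholds placed between consecutive values of $p$ identify $\lambda$, and NOR gates compute every Boolean function. So for each $\mathcal G\subseteq\Lambda$ there is a finite acyclic network of blocks whose final block has bit 1 exactly when $\lambda\in\mathcal G$. We call this network the *head* for $\mathcal G$, and we discard blocks with no path to its final block. The heads are disjoint, and their structure does not depend on $T$.

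The final block of every head feeds a *chain* of switch blocks $1\to2\to\dots\to k$, with $k$ odd. Under $\mu_{\mathcal G}$ only the head for $\mathcal G$ will receive episodes, and we ignore the other heads when defining bits and predecessors. Block $k$ then has bit 0 exactly when $\lambda\in\mathcal G$.

**Sizes and weights.** Head blocks have $m_v=m$, and chain block $j$ has $m_j=mj$. The integers $m$ and $k$ are chosen in Section 5.4. Put $w_k=0.96$, and define the other weights backwards by

$$
w_v=\frac{c_v^{-L_v}}{50}\sum_{v':\,v\to v'}w_{v'} .
$$

Thus $w_j=0.96\cdot50^{j-k}$ on the chain, and the chain has total weight below $0.98$. Each head weight is a fixed multiple of $w_1$.

For each block $v$ in the chain or in the head for $\mathcal G$, the distribution $\mu_{\mathcal G}$ spreads mass $w_v$ uniformly over the gates of its first layer. The remaining mass goes to a state that terminates with reward zero.

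**Transitions.** After `skip`, the episode walks along a path of $D$ single-action states with zero rewards. Each layer has one such path. If the layer is not the last in its block, the path leads to a uniformly random gate of the next layer.

If it is the last layer, the episode picks a successor block $v'$ with probability proportional to $w_{v'}$, and enters a uniformly random leaf of $v'$. In block $k$ it terminates instead. This defines $P$, which does not depend on $\mathcal G$.

**Dynamics of the idealized agent.** Let episodes arrive at rate one. Let $p_{v,l}(t)$ be the average probability of `skip` over the gates in layer $l$ of block $v$. Define

$$
f_{v,l}=\prod_{i<l}p_{v,i},\qquad o_v=\prod_{l=1}^{L_v}\frac{p_{v,l}}{c_v},\qquad u_v=\frac{m_v}{w_v}.
$$

Each gate in layer $l$ is visited at rate $f_{v,l}/u_v$. By the choice of weights, a predecessor $v'$ sends episodes to the leaves of $v$ at total rate $o_{v'}w_v/50$.

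Measure time in that layer by its *local clock* $\int f_{v,l}\,dt/u_v$. On this clock each gate is visited at rate one, and each leaf is refreshed at rate

$$
h_{v,l}=\frac1{50L\,f_{v,l}}\sum_{v':\,v'\to v}o_{v'}. \tag{5}
$$

Table entries lie in $[-1,1]$, so $f_{v,l}\ge f_{\min}$ for a constant $f_{\min}>0$.

Order the layers topologically. An episode changes at most one component, and the rates of a component depend only on its own state and on earlier layers. We can therefore construct the process one layer at a time, using independent randomness for each component. Consequently, *given the entire trajectories of the earlier layers, the components of a layer are independent*, and on the local clock they evolve as in Lemma 1 or Lemma 2.

**Correct blocks.** We give each block a target $p_v^*$ and a tolerance $\delta_v$. For a switch block, $p_v^*$ is its bit and $\delta_v=\delta$. For a sensor block, $p_v^*=p(\lambda)$ and $\delta_v=|p(\lambda)-c_v|/2$.

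A layer is *correct* at time $t$ if $|p_{v,l}(t)-p_v^*|\le\delta_v$, and a block is correct if all of its layers are. We have $(1-\delta)^L\ge1/2$ and $\delta^L\le e^{-5z}$. Together with the choice of $L_v$ for sensor blocks, this shows that a correct block satisfies

$$
o_v\ge1/2\ \text{ if its bit is }1,\qquad o_v\le e^{-5z}\ \text{ if its bit is }0. \tag{6}
$$

**Lemma 3.** *There are positive constants $W,C_1,c_1$, independent of $m$ and $k$, with the following property. For every $\lambda$, $\mathcal G$, block $v$ that receives episodes, $a\ge0$ and $t\ge(a+W)u_v$, the probability that*

- *all predecessors of $v$ are correct throughout $[t-(a+W)u_v,\,t]$, and*
- *$v$ is incorrect at some time in $[t-au_v,\,t]$*

*is at most $C_1(1+a)e^{-c_1m_v}$.*

*Proof.* Enlarge $W_0$ so that it works for all $\lambda\in\Lambda$, and so that after local time $W_0$ the error in Lemma 2 is at most half of every sensor tolerance. Let $W_1=W_0/f_{\min}$ and $W=W_1\max_vL_v$. For $0\le l\le L_v$, put

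$$
I_l=[\,t-(a+W-lW_1)u_v,\ t\,].
$$

Each of these intervals contains $[t-au_v,t]$.

Fix $l\ge1$ and condition on the trajectories of all earlier layers. Suppose that the predecessors of $v$, and layers $1,\dots,l-1$ of $v$, are correct throughout $I_{l-1}$.

If $v$ is a switch block with bit 0, some predecessor has bit 1. Then (5) and (6) give $h_{v,l}\ge\kappa$ on $I_{l-1}$. If $v$ is a switch block with bit 1, then $f_{v,l}\ge1/2$ and its at most two predecessors have bit 0. Then (5) and (6) give $h_{v,l}\le e^{-5z}$ on $I_{l-1}$.

At least $W_0$ units of local time pass between the start of $I_{l-1}$ and any point of $I_l$. By Lemma 1, or by Lemma 2 for a sensor block, the conditional mean of each gate's skip probability is within $\delta_v/2$ of $p_v^*$ at every time in $I_l$.

Cover $I_l$ by $O(1+a)$ intervals of length at most $\delta_vu_v/8$. A gate's skip probability changes only at a take, and a given gate has a take in such an interval with probability at most $\delta_v/8$. By conditional independence and Hoeffding's inequality, the following both hold in a given interval, except with probability $3e^{-\delta_v^2m_v/32}$:

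- At the left endpoint, $p_{v,l}$ is within $\delta_v/4$ of its conditional mean.
- At most a fraction $\delta_v/4$ of the gates have a take in the interval.

When both hold, the layer is correct throughout the interval. A union bound over the intervals and the $L_v$ layers completes the proof. ∎

### 5.4 Proof of Theorem 1

**The chain is correct most of the time.** List the blocks of the head for $\mathcal G$ in topological order, followed by the chain. Define

$$
t_v=W\sum_{v'\text{ listed after }v}u_{v'},\qquad t_*=W\sum_vu_v.
$$

Fix $t\ge t_*$, and say that $v$ *succeeds* if it is correct throughout $[t-t_v,t]$. Every predecessor $v'$ of $v$ has $t_{v'}\ge t_v+Wu_v$. So Lemma 3, with $a=t_v/u_v$, bounds the probability that $v$ fails while its predecessors succeed.

On the chain, $u_{j+1}/u_j=(j+1)/(50j)\le1/25$. In the head, each $u_v/u_1$ is a fixed constant. Hence the ratios $t_v/u_v$ are bounded, and $t_*\le C_2m/w_1$, with constants independent of $m$ and $k$. The probability that any block fails is therefore at most

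$$
C_3\sum_{j\ge1}e^{-c_1mj}.
$$

Fix $m$ so that this is at most $0.005$. Let $k$ be the largest odd integer with $C_2m/w_1\le T/200$. Then $k=O(\log T)$ and $w_1=O(1/T)$. Each head has mass $O(1/T)$, so for large $T$ the $\mu_{\mathcal G}$ are probability distributions, and they satisfy (b).

At each time $t\in[T/200,T]$, block $k$ is correct with probability at least $0.995$.

**The idealized agent's performance.** Let $\tilde G_i$ be the return of episode $i$ if it starts in the chain and its first action is `take`, and zero otherwise. Given the table at time $t$, the mean of this quantity is

$$
\bar G(t)=\gamma(1-q-\sigma)\sum_{j=1}^kw_j\big(1-p_{j,1}(t)\big)\in[0,\gamma].
$$

Suppose that block $k$ is correct. If $\lambda\in\mathcal G$, then $p_{k,1}\le0.01$ and $\bar G(t)\ge0.94\gamma$. Otherwise $p_{k,1}\ge0.99$ and $\bar G(t)\le0.03\gamma$. So $\frac1T\int_0^T\mathbb E\bar G(t)\,dt$ is at least $0.93\gamma$ in the first case, and at most $0.04\gamma$ in the second.

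If $N_T$ episodes arrive by time $T$, this integral is $\frac1T\mathbb E\sum_{i\le N_T}\tilde G_i$. Since $|\tilde G_i|\le1$ and $\mathbb E|N_T-T|\le\sqrt T$, replacing $N_T$ by $T$ changes it by at most $T^{-1/2}$.

Choose $D=O(\log T)$ with $\gamma^D\le T^{-3}$. An episode has at most one nonzero reward, on its last transition. So its return differs from $\tilde G_i$ by at most $\gamma^D$, unless it starts in the head. Episodes that start in the head contribute $O(1/T)$ to performance.

**Removing the idealization.** The real agent's table also stays in $[-1,1]$. Induction backwards along each path gives $|Q(\text{gate},\texttt{skip})|\le\gamma^D$ at all times.

Given the same transitions, the two agents have the same values for `take` and for the leaves. Their action probabilities therefore differ by at most $\gamma^D/\tau$. An episode contains a bounded number of choices, so the two agents can be coupled to agree on all $T$ episodes, except with probability $O(T^{-2})$. This proves the performance bounds in (c) for large $T$. The optimal value is at most $0.98\gamma+O(1/T)\le\gamma$.

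Finally, there are $O(mLk^2)$ states in components and $O(LkD)$ states on paths. An episode has $O(D)$ steps and at most $\max_vL_v$ choices. This proves (a). ∎

The long paths only serve to make the value of `skip` negligible. If the discount may depend on the transition, as in the formulation of Wang et al. (2022), it can be set to zero after `skip`. The idealized agent is then the real one, and episodes have bounded length.

## 6 When Is Calibration Effective?

The switch works because the agent can avoid a good action for a very long time. This section shows that such errors are controlled when $\alpha/\tau$ is small. We write $C_\gamma$ for constants that depend only on $\gamma$.

**Theorem 2 (A simulation lemma without $T$).** *Let $M$ and $\hat M$ have $N$ state–action pairs, at most $A$ actions per state, and episodes of length at most $H$. Suppose that $\hat M$ has error $\varepsilon$. Then for all $\alpha,\tau\in(0,1]$ and all $T$,*

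$$
\big|\mathrm{Perf}_T(\lambda;M)-\mathrm{Perf}_T(\lambda;\hat M)\big|\le C_\gamma\Big(\frac\alpha\tau+\tau\log(2AH)\Big)+\frac{NH\,e^{C_\gamma/\tau}}\alpha\,\varepsilon .
$$

*Proof.* Put $V=1/(1-\gamma)$, which bounds both $|Q|$ and the optimal action values $|Q^*|$. Let

$$
\omega=\sqrt\gamma,\qquad\omega'=\frac{1+\omega}2,\qquad\theta=\frac4{(1-\omega)\tau},\qquad T_0=\frac{Ne^{\theta V}}\alpha .
$$

For $T\le T_0$ the claim follows from (1). For $T>T_0$ we show that the agent is within $C_\gamma(\alpha/\tau+\tau\log(2AH))$ of optimal in each MDP. This suffices, because the two optimal values differ by at most $2V(H+1)\varepsilon$.

Write $\Delta=Q-Q^*$. At a state $s$, let $a^*$ be an optimal action and $\hat a$ a greedy one. Put $d(s)=\max\{|\Delta(s,a^*)|,|\Delta(s,\hat a)|\}$, with $d=0$ at termination. Then

$$
|\max_aQ(s,a)-V^*(s)|\le d(s),\qquad0\le\max_aQ(s,a)-\sum_a\pi(a\mid s)Q(s,a)\le\tau\log A. \tag{7}
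$$

Moreover $\pi(\hat a\mid s)\ge1/A$ and $\pi(a^*\mid s)\ge e^{-2d(s)/\tau}/A$. Since $\theta-2/\tau=\omega'\theta$,

$$
\sum_a\pi(a\mid s)e^{\theta|\Delta(s,a)|}\ge A^{-1}e^{\omega'\theta d(s)}. \tag{8}
$$

Consider an update of $(s,a)$ that changes $\Delta=\Delta(s,a)$ to $\Delta^+$. The noise $\xi=r+\gamma V^*(s')-Q^*(s,a)$ has mean zero and lies in an interval of length $2V$. By (7), for either sign,

$$
\pm\theta\Delta^+\le(1-\alpha\omega)Z_\pm+\alpha\omega\cdot\omega\theta d(s'),\qquad
Z_\pm=\theta\,\frac{\pm(1-\alpha)\Delta\pm\alpha\xi+\alpha\tau\log A}{1-\alpha\omega}.
$$

Define $\Gamma$ by $\log\Gamma=(\theta\tau\log A+\alpha\theta^2V^2)/(1-\omega)^2$. Hoeffding's lemma gives

$$
\log\mathbb Ee^{Z_\pm}\le\frac{1-\alpha}{1-\alpha\omega}(\pm\theta\Delta)+\frac{\alpha(1-\omega)}{1-\alpha\omega}\log\Gamma .
$$

The two coefficients sum to one. Applying convexity of the exponential to each of the last two inequalities,

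$$
\mathbb Ee^{\pm\theta\Delta^+}\le(1-\alpha)e^{\pm\theta\Delta}+\alpha\Gamma+\alpha\,\mathbb Ee^{\omega\theta d(s')}.
$$

So the potential $\Phi=\sum_{s,a}2\cosh(\theta\Delta(s,a))$ changes in expectation by at most

$$
\alpha\big(-e^{\theta|\Delta(s,a)|}+2\,\mathbb Ee^{\omega\theta d(s')}+2\Gamma\big). \tag{9}
$$

Pad each episode to exactly $H$ steps, with $\Delta=d=0$ on the padding. The bound (9) also holds on those steps. Let $E$ be the expectation of $e^{\theta|\Delta(s,a)|}$ at the visited pair, averaged over all $TH$ steps. By (8), the corresponding average of $e^{\omega'\theta d(s)}$ is at most $AE$.

Since $s'\ne s$, the update does not change $d(s')$, and $s'$ is either terminal or the state of the next step. By Jensen's inequality, the average of $e^{\omega\theta d(s')}$ is at most $(AE)^{\omega/\omega'}$. Initially $\Phi\le2Ne^{\theta V}$, so summing (9) with $T>T_0$ gives

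$$
E\le2+2(AE)^{\omega/\omega'}+2\Gamma .
$$

Because $\omega<\omega'$, it follows that $\log E\le C_\gamma(\log(2A)+\alpha\theta^2)$.

The expected loss of an episode is the expected discounted sum of the gaps $V^*(s)-Q^*(s,a)$ along it. Each gap is at most

$$
d(s)+\big(\max_{a'}Q(s,a')-Q(s,a)\big)+|\Delta(s,a)|.
$$

By (7), the middle term has conditional mean at most $\tau\log A$. The normalized discount weights on the $H$ steps are at most $H$ times the uniform weights. By Jensen's inequality, the weighted means of the other two terms are at most $\log(HAE)/(\omega'\theta)$ and $\log(HE)/\theta$. The average loss per episode is therefore at most $C_\gamma(\tau\log(2AH)+\alpha/\tau)$. ∎

For a fixed setting, the last term of Theorem 2 is small once the model error is a small multiple of $1/(NH)$, however long the deployment is. In Theorem 1, an error that is exponentially small in $\sqrt N$ is not enough. So, as long as $\tau\log H$ is small, the requirement in Theorem 1 that $\alpha/\tau$ be bounded away from zero cannot be removed.

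## 7 Conclusion

We showed that the deployment length is a real obstacle in Data2Online for tabular softmax Q-learning and Expected Sarsa. On grids where the ratios $\alpha/\tau$ are large and comparable, tuning can need a log as long as the deployment, in MDPs where offline RL is easy. A general guarantee for calibration models must therefore restrict the environment or the settings being compared. Theorem 2 gives one such restriction.

These results have limitations. They are worst-case statements with very large constants, and they do not suggest that calibration usually fails in practice. The lower bound concerns a given grid: when $\tau\log H$ is small, the proof of Theorem 2 shows that a setting with a much smaller $\alpha/\tau$ would eventually do well in the same MDPs. We did not analyze eligibility traces or adaptive optimizers.

Our construction also starts from states that are reached with probability of order $1/T$. Whether tuning remains exponentially hard when every state is visited often is open.
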